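# Forwarding and Offloading for Arbitrary Task Graphs: Marginal-Cost Conditions and the Exact Link Speedup They Require

Claude

*Autonomous unpublished manuscript*

**Abstract.** For service chains in collaborative edge computing (CEC) with convex link and CPU costs, Zhang and Yeh gave a marginal-cost condition that certifies global optimality. We extend their theorem to arbitrary directed acyclic task graphs whose dependencies are sent as separate packets. For each order $w\ge1$ we state a marginal condition on a relaxed flow. The order-1 condition is node-local and contains the chain condition. Any flow satisfying the condition yields an executable strategy whose cost, after the links are sped up by a factor $\alpha$, is at most the optimum of the original network. The factor, possibly infinite on one-way networks, is the value of a finite linear program. It depends only on the task graph, its packet sizes, $w$, and the link asymmetry $\beta$. It is exact: for every task graph, order and asymmetry, each smaller factor fails on some M/M/1 network. We have $\alpha=1$ when the treewidth is at most $w$. For finite $\beta$, the worst case over $K$ tasks is $\Theta(\beta\log(K/w))$ when $w$ is at most a small constant fraction of $K$. For finite $\beta$ and planar task graphs with polynomially bounded size ratios, order $O(\beta\varepsilon^{-1}\log^3K)$ gives $\alpha\le1+\varepsilon$.

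## I. Introduction

Edge devices increasingly run workloads that none of them can finish alone. CEC lets devices, edge servers and the cloud pool their links and processors over a multi-hop network. Both kinds of resource become congested, so forwarding and task placement should be chosen together, under nonlinear costs such as queueing delay.

Zhang and Yeh [1] solved this problem for *service chains*. Following Gallager [2], they attach a marginal cost to every node and stage. Their Theorem 1 states that a strategy is globally optimal if each node uses only directions of least marginal cost. They leave directed acyclic graphs (DAGs) of tasks, such as neural networks with skip connections, to future work. The obstacle is that two branches of the same job must meet at one node, which per-stage flow conservation does not enforce.

Task graphs have been studied from several sides. Shah et al. [3] gave flow formulations for trees. Vyavahare et al. [4] and Rost et al. [5] found minimum-cost embeddings for bounded treewidth. Li et al. [6] recently obtained throughput-optimal control of DAGs, but with a centralized exact embedding step that is NP-hard in general. Vyavahare et al. [7] approximated the maximum computation rate within factors logarithmic in the network size or dependent on the DAG, but did not treat congestion costs.

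With linear symmetric costs, embedding is the metric labeling problem [8]. Our order-1 relaxation is then that of Chekuri et al. [9]. Archer et al. [10] rounded it within $O(\log K)$ using trees, and Karloff et al. [11] proved a logarithmic gap. Our higher orders are Sherali–Adams relaxations [12], whose exactness is governed by treewidth [13], [14].

To our knowledge, these works do not determine what a marginal condition of a given order guarantees for a given task graph under congestion. We answer this question exactly. Our contributions are as follows:

- We extend the sufficiency theorem of [1] to every task DAG, with an explicit link speedup and no increase in CPU load (Theorem 1). Chains, on any directed network, are a case with no speedup.
- We prove that this speedup is the least possible, in the worst case over networks and allowed placements, for each task graph, order and link asymmetry (Theorem 2). This is the main new result.
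- We show that a standard primal–dual iteration reaches the condition. At order 1 it uses only messages between neighbors (Theorem 3).
- For networks of bounded asymmetry, we evaluate the speedup for general and planar task graphs (Theorem 4).

Section II gives the model, Section III the conditions, Section IV the algorithm, and Section V the evaluation. The longer proofs are in the Appendix.

## II. Problem formulation

The network is a directed graph $(\mathcal V,\mathcal E)$. Application $a$ is a weakly connected simple DAG $H_a=(\mathcal T_a,\mathcal S_a)$ with at least one arc. Its vertices are *tasks* and its arcs are *stages*. For each job, stage $s=(k,l)$ carries one packet of size $L_s>0$ from task $k$ to task $l$. Task $k$ may run at any node $i$ of an allowed set $\mathcal V_k$, where it creates workload $c_i(k)\ge0$.

One source $k_a$ of $H_a$ is the *input task*. It has no workload, and jobs arrive at $i\in\mathcal V_{k_a}$ at rate $r_i(a)\geq0$, with total $r_a>0$. A fixed destination is a task with one allowed node. We write $H=(\mathcal T,\mathcal S)$ for the disjoint union of the $H_a$.

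An *embedding* chooses a node $x_k\in\mathcal V_k$ for each task and a directed walk from $x_k$ to $x_l$ for each stage $(k,l)$. A *strategy* $\sigma$ gives each application a finitely supported distribution on embeddings with $\Pr[x_{k_a}=i]=r_i(a)/r_a$. Let $F_{ij}$ be the resulting bit rate on link $(i,j)$, and $G_i$ the workload rate at node $i$. Define

$$D_\alpha=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij}/\alpha)+\sum_{i\in\mathcal V}C_i(G_i),\qquad D=D_1,\qquad D^*=\inf_\sigma D(\sigma).\tag{1}$$

Each cost function vanishes at $0$ and is nondecreasing, convex and continuously differentiable on some $[0,\mu)$, with $\mu\le\infty$. If $\mu$ is finite, the function tends to $\infty$ at $\mu$ and is infinite from there on. The main example is the M/M/1 cost $F/(\mu-F)$. Thus $D_\alpha$ is the cost when links are $\alpha$ times faster and CPUs are unchanged. As in [1], the objective adds up link and CPU costs. It does not count the time a packet waits for another branch of its job.

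For $1\le\beta<\infty$, the network is *$\beta$-reversible* if every link has a reverse link and

$$D_{ij}(x/\beta)\le D_{ji}(x)\qquad\text{for all }(i,j)\in\mathcal E,\ x\ge0.$$

For M/M/1 links this means $\mu_{ji}\le\beta\mu_{ij}$. Every directed network is called $\infty$-reversible.

## III. Optimality Conditions

We first define the relaxed flows, called *plans*, and their marginal condition. We then determine what the condition implies for strategies.

**Plans.** A plan of *order 1* consists of nonnegative rates $g_k(i)$, zero outside $\mathcal V_k$, and $f_{ij}(s)$, such that for every node $i$ and stage $s=(k,l)$,

$$\sum_jf_{ij}(s)-\sum_jf_{ji}(s)=g_k(i)-g_l(i).\tag{2}$$

A plan of *order $w\ge2$* has a nonnegative table $g_X$ on $\prod_{k\in X}\mathcal V_k$ for every set $X$ of between $1$ and $w+1$ tasks of one application. Its flows $f_{ij}(s,o)\ge0$ are tagged by the node $o\in\mathcal V_l$ at which stage $s=(k,l)$ ends. They satisfy

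$$\sum_{x_k}g_X(x)=g_{X\setminus k}(x_{X\setminus k})\quad(k\in X,\ |X|\ge2),$$
$$\sum_jf_{ij}(s,o)-\sum_jf_{ji}(s,o)=g_{kl}(i,o)\quad(i\ne o).\tag{3}$$

Here we put $f_{ij}(s)=\sum_of_{ij}(s,o)$.

At every order, $g_{k_a}(i)=r_i(a)$ is fixed. The loads are $F_{ij}=\sum_sL_sf_{ij}(s)$ and $G_i=\sum_kc_i(k)g_k(i)$, and the cost is given by (1). Plans form a polyhedron $\{z\ge0:Mz=b\}$. Every strategy induces a plan of every order with the same loads, by taking expected rates.

**Modified marginals.** Given multipliers $u$ for the constraints, let $\delta=\nabla D(z)-M^{\mathsf T}u$. At order 1, there is one potential $u_i(s)$ per node and stage, and

$$\delta_{ij}(s)=L_sD'_{ij}(F_{ij})+u_j(s)-u_i(s),$$
$$\delta_k(i)=c_i(k)C_i'(G_i)+\sum_{s\text{ leaving }k}u_i(s)-\sum_{s\text{ entering }k}u_i(s).\tag{4}$$

At higher orders, write $v_{X,k}$ and $u_i(s,o)$ for the multipliers of the two lines of (3), with $u_o(s,o)=0$. Then $\delta_{ij}(s,o)$ has the same form as in (4), and

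$$\delta_X(x)=\theta_X(x)+\sum_{k\notin X}v_{X\cup k,k}(x)-\sum_{k\in X}v_{X,k}(x_{X\setminus k}).\tag{5}$$

Here $\theta_k(i)=c_i(k)C_i'(G_i)$, and $\theta_{kl}(i,o)=u_i(s,o)$ for a stage $s=(k,l)$. All other $\theta_X$ vanish, as do multipliers of absent constraints.

The *marginal condition* asks for multipliers such that, for every variable $e$ of the plan,

$$\delta_e\ \begin{cases}=0,&\text{if }z_e>0,\\ \ge0,&\text{if }z_e=0.\end{cases}\tag{6}$$

For a chain, the condition of [1] implies (6) at order 1. Indeed, take $u_i(s)$ to be their marginal cost $\partial D/\partial t_i(a,k)$. Under their condition this equals the least modified marginal at node $i$, and subtracting it from their marginals gives (4) and (6).

**Lemma 1.** *For a plan $z$ of finite cost, the following are equivalent:*

1. *$z$ satisfies (6);*
2. *$z$ minimizes $\nabla D(z)\cdot z'$ over plans $z'$ of the same order;*
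3. *$z$ has minimum cost among plans of that order.*

*If some plan has finite cost, such a $z$ exists, and $D(z)\le D^*$.*

*Proof.* Items 1 and 2 are equivalent by linear programming duality. Items 2 and 3 are equivalent because $D$ is convex in $z$, and finite and differentiable on the plans near $z$. Removing flow cycles does not increase the cost, so we may minimize over a compact set, on which $D$ is lower semicontinuous. The last inequality holds because strategies induce plans. ∎

**Relay schemes.** A plan need not come from a strategy. To execute it, we let a packet borrow the routes of other stages.

A *graph over $H$* is a finite digraph $Y$ with a map $\pi:V(Y)\to\mathcal T$ that sends arcs to stages. Its vertices and arcs are *copies* of tasks and stages. A *relay scheme* consists of:

- a graph $Y$ over $H$;
- a *home* $\iota(k)\in\pi^{-1}(k)$ for each task $k$;
- for each stage $t=(k,l)$, a walk $P_t$ in $Y$ from $\iota(k)$ to $\iota(l)$, which may step along or against arcs.

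The *width* of the scheme is the treewidth of $Y$, ignoring directions. Its forward and backward loads on stage $s$ are

$$A_s=\sum_tL_t\cdot\#\{\text{steps of }P_t\text{ along copies of }s\},$$
$$B_s=\sum_tL_t\cdot\#\{\text{steps of }P_t\text{ against copies of }s\}.$$

Call $(\rho^+,\rho^-)$ *admissible* if some random scheme of width at most $w$ has $\mathbb EA_s\le\rho^+L_s$ and $\mathbb EB_s\le\rho^-L_s$ for all $s$. With the convention $\infty\cdot0=0$, define

$$\alpha_{w,\beta}(H)=\min\{\rho^++\beta\rho^-:(\rho^+,\rho^-)\text{ admissible}\}.\tag{7}$$

By Dickson's lemma, only finitely many arrays of step counts are minimal. Hence (7) is a finite linear program.

Also $\rho^+\ge1$, because a walk leaving a source task must begin along a stage leaving that task. If $H$ has treewidth at most $w$, the choice $Y=H$ gives $\alpha_{w,\beta}(H)=1$ for every $\beta$.

**Theorem 1 (Sufficiency condition).** *Let the network be $\beta$-reversible, $1\le\beta\le\infty$, and suppose $\alpha=\alpha_{w,\beta}(H)$ is finite. If an order-$w$ plan $z$ of finite cost satisfies (6), then there is a strategy $\sigma$ with the same CPU loads as $z$ and*

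$$D_\alpha(\sigma)\le D(z)\le D^*.$$

When $\alpha=1$, the strategy $\sigma$ is globally optimal. Lemma 1 then shows that (6) is also necessary for optimality. Taking $H$ to be a union of chains, $w=1$ and $\beta=\infty$ recovers Theorem 1 of [1].

The next theorem shows that no other way of executing plans improves the factor.

**Theorem 2 (The speedup is exact).** *Fix a weakly connected task graph $H$ with its packet sizes, $w\ge1$, $\beta\in[1,\infty]$, $0<\alpha'<\alpha_{w,\beta}(H)$, and $\kappa>0$. There is a $\beta$-reversible instance with M/M/1 link costs, linear CPU costs and $D^*<\infty$, in which every application has task graph $H$. It has an order-$w$ plan $z$ of finite cost satisfying (6) such that:*

1. *every strategy with the CPU loads of $z$ has $D_{\alpha'}=\infty$;*
2. *every strategy has $D_{\alpha'}\ge\kappa D(z)$.*

The proofs are in Appendices A and B. The instances in Theorem 2 are very large, and their allowed sets are chosen adversarially. Particular networks may need less speedup.

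## IV. Distributed Algorithm

We reach (6) with the primal–dual method of Chambolle and Pock [15]. Let $\Theta z$ be the vector of link and CPU loads. Let $\Phi_e$ be the cost function of resource $e$, extended to negative arguments by its tangent at $0$. Start from any $z^0=\bar z^0\ge0$, $u^0$ and $p^0$, and repeat:

1. For each resource, solve $\Phi_e'(\xi)+\tau\xi=p_e^t+\tau(\Theta\bar z^t)_e$ and set $p_e^{t+1}=\Phi'_e(\xi)$.
2. Set $u^{t+1}=u^t-\tau(M\bar z^t-b)$.
3. Set $z^{t+1}=\big[z^t-\tau(\Theta^{\mathsf T}p^{t+1}-M^{\mathsf T}u^{t+1})\big]_+$ and $\bar z^{t+1}=2z^{t+1}-z^t$.

**Theorem 3.** *Suppose some order-$w$ plan has finite cost, $\tau>0$, and $\tau^2\|\Theta^{\mathsf T}\Theta+M^{\mathsf T}M\|_2<1$. Then $(z^t,u^t)$ converges to a plan and multipliers satisfying (6).*

*Proof.* Write $\Phi=\sum_e\Phi_e$. The iteration is that of [15] for the convex–concave function

$$p\cdot\Theta z-\Phi^*(p)-u\cdot(Mz-b),\qquad z\ge0.$$

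Its saddle points are exactly the triples with $Mz=b$, $p=\nabla\Phi(\Theta z)$, and (6). One exists by Lemma 1. Theorem 1 of [15] states that, in finite dimension and under this step bound, the iterates converge to a saddle point whenever one exists. ∎

**Complexity.** At order 1, node $i$ stores its own placement rates, potentials, outgoing flows and prices. By (2) and (4), it exchanges $O(|\mathcal S|)$ numbers with each neighbor per iteration. As in [1], control messages may cross a link in either direction.

At order $w\ge2$, application $a$ has $O((|\mathcal T_a||\mathcal V|)^{w+1})$ table entries, and the updates are no longer confined to neighbors. Unlike the iterates of [1], ours satisfy flow conservation only in the limit.

The random scheme in (7) does not depend on the topology or the input rates, so it can be fixed in advance. We do not claim that an optimal one is computable in polynomial time.

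## V. Analytical evaluation

We begin with the smallest fork–join graph.

**Proposition 1.** *Let $H$ have stages $12,24,13,34$ of equal size. Then $\alpha_{1,\beta}(H)=(5+\beta)/4$.*

*Proof.* Take unit sizes. Delete a uniformly random stage and send its packet around the other three. This shows that $(5/4,1/4)$ is admissible.

Conversely, let $c\in\mathbb Z^{\mathcal S}$ be $+1$ on $12,24$ and $-1$ on $13,34$. The signed step counts of $P_s$ form a vector $\mathbf 1_s+m_sc$ with $m_s\in\mathbb Z$. In a forest, the closed walk $P_{12}P_{24}P_{34}^{-1}P_{13}^{-1}$ has zero signed counts, so some $m_s\ne0$. That walk $P_s$ has at least two forward steps and one backward step. Each other walk has a forward step. Hence $4\rho^+\ge5$ and $4\rho^-\ge1$. ∎

Thus the node-local condition needs a speedup of exactly $3/2$ for this graph on symmetric networks. On one-way networks no speedup suffices, whereas order 2 is exact.

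**Theorem 4.** *Let $1\le\beta<\infty$.*

*(a) If every application has at most $K$ tasks and $1\le w<K$, then*

$$\alpha_{w,\beta}(H)\le(1+\beta)\big(37+73\ln(K/w)\big).$$

*(b) There is an absolute constant $c>0$ such that, for infinitely many $K$, some $K$-task DAG with maximum degree 3 and unit sizes has*

$$\alpha_{w,\beta}(H)\ge c(1+\beta)\ln(K/w)\qquad\text{for all }1\le w\le cK.$$

*(c) Suppose every $H_a$ is planar and $1+\sum_{s\in\mathcal S_a}L_s/\min_{s\in\mathcal S_a}L_s\le\Psi$. For $0<\varepsilon<1$, some $w=O(\beta\varepsilon^{-1}\log^3\Psi)$ gives $\alpha_{w,\beta}(H)\le1+\varepsilon$.*

The proof is in Appendix C. The upper bounds use the duality between distance and congestion embeddings due to Räcke [16] and Andersen and Feige [17]. Part (a) truncates the tree embedding of Fakcharoenphol, Rao and Talwar [18].

Part (c) uses the planar embedding of Chang et al. [19], which improves that of Cohen-Addad et al. [20]. Le [21] has since announced treewidth $O(\log n/\varepsilon)$. We use the embedding as a black box, so a better bound carries over whenever its host graphs have no extra vertices.

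## VI. Conclusion

The marginal-cost certificate for service chains extends to all task DAGs with unicast dependencies. At each order, the link speedup it requires in the worst case is exactly the value of (7). Natural next steps are multicast dependencies, recomputation of tasks, and an algorithm for general DAGs whose iterates are always executable.

## Appendix

### A. Proof of Theorem 1

Lemma 1 gives $D(z)\le D^*$. Fix an optimal pair $(\rho^+,\rho^-)$ in (7) and a finitely supported random scheme attaining it. We treat each application $a$ separately. The sampling along a tree decomposition follows [10], [13].

**Routes.** Every table of $a$ has total mass $r_a$. At order 1 this follows by summing (2) over nodes and using the connectivity of $H_a$. Put $q_X=g_X/r_a$.

At order 1, decompose the flow of each stage $(k,l)$ into cycles and paths, allowing paths of length zero. The endpoints of the paths define a coupling $q_{kl}$ of $q_k$ and $q_l$. For pairs of tasks that are not stages, use the product distribution. At higher orders, decompose each flow $f(s,o)$ instead.

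In both cases we obtain consistent distributions $q_X$ for $|X|\le w+1$. We also obtain random paths $\Pi_s(i,o)$ from $i$ to $o$. If $(i,o)\sim q_{kl}$, then $\Pi_s(i,o)$ uses any link $e$ with probability at most $f_e(s)/r_a$.

**Placement.** Draw a scheme, restrict it to the copies of $H_a$, and fix a tree decomposition of $Y$ with bags of size at most $w+1$. Give a bag $X$ the law of $(x_{\pi(y)})_{y\in X}$, where $x\sim q_{\pi(X)}$. By consistency, the laws of two bags agree on their intersection.

Sample the root bag, then sample each child bag conditionally on its intersection with its parent. This gives a random map $\xi:V(Y)\to\mathcal V$ under which every bag has its prescribed law. In particular, each copy of task $k$ has law $q_k$, and the ends of each copy of stage $(k,l)$ have law $q_{kl}$.

Run task $k$ at $\xi(\iota(k))$. The other copies do no computation. The CPU loads equal those of $z$, and the input task has the required law.

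**Forwarding.** The packet of stage $t$ follows $P_t$. A step along a copy $(y,y')$ of $s$ is replaced by a sample of $\Pi_s(\xi(y),\xi(y'))$. A step against that copy is replaced by the reversal of such a sample. Reverse links exist if $\beta<\infty$, and no backward steps occur if $\beta=\infty$. The link loads of this strategy satisfy

$$\hat F_{ij}\le\sum_s\big(\mathbb EA_s\,f_{ij}(s)+\mathbb EB_s\,f_{ji}(s)\big)\le\rho^+F_{ij}+\rho^-F_{ji}.$$

**Cost.** If $\rho^-=0$, then $\hat F_{ij}/\alpha\le F_{ij}$ and we are done. Otherwise put $\lambda=\rho^+/\alpha$, so that $\hat F_{ij}/\alpha\le\lambda F_{ij}+(1-\lambda)F_{ji}/\beta$. Convexity and reversibility give

$$D_{ij}(\hat F_{ij}/\alpha)\le\lambda D_{ij}(F_{ij})+(1-\lambda)D_{ji}(F_{ji}).$$

Summing over links gives $D_\alpha(\sigma)\le D(z)$. ∎

### B. Proof of Theorem 2

Write $\alpha=\alpha_{w,\beta}(H)$, $K=|\mathcal T|$ and $L_{\min}=\min_sL_s$. We first build a graph that carries a plan but whose small subgraphs give only schemes of width at most $w$. We then turn it into a network.

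**Step 1: the graph.** Let $p:\Gamma'\to\Gamma$ be a digraph homomorphism. A *section* over a subgraph $U\subseteq\Gamma$ is a homomorphism $\phi:U\to\Gamma'$ with $p\circ\phi=\mathrm{id}$. A *local section* is a family of distributions $q_X$ on sections over the induced subgraphs $\Gamma[X]$, $|X|\le w+1$, that is consistent under restriction.

Local sections compose: draw a section $\phi$ over $X$, then a section over $\phi(X)$.

**Lemma 2.** *For every $n$ there is a graph $\Gamma$ over $H$ such that $\pi:\Gamma\to H$ has a local section, and every subgraph of $\Gamma$ with at most $n$ vertices has a $\pi$-preserving homomorphism to a graph over $H$ of treewidth at most $w$.*

The proof combines a parity construction as in [23] with an induction of the kind used in [24].

*Proof.* For $n=0$, take $\Gamma=H$. Suppose $\Gamma$ works for $n$. Let $\mathcal U$ be the set of connected subgraphs of $\Gamma$ of treewidth greater than $w$, and fix a root in each.

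A vertex of $\Gamma'$ is a vertex $v$ of $\Gamma$ together with, for every $U\in\mathcal U$ containing $v$, an assignment $\chi_U$ of bits to the arcs of $U$ at $v$. The bits must have odd sum if $v$ is the root of $U$, and even sum otherwise. Join $(v,\chi)$ to $(v',\chi')$ if $e=(v,v')$ is an arc of $\Gamma$ and $\chi_U(e)=\chi'_U(e)$ for every $U\in\mathcal U$ containing $e$. Let $p:\Gamma'\to\Gamma$ forget the bits.

No $U\in\mathcal U$ has a section. A section would give a set of arcs of $U$ with exactly one vertex of odd degree.

However, $p$ has a local section. By Seymour and Thomas [22], a graph $U$ of treewidth greater than $w$ has a *haven*. This assigns to each vertex set $X$ with $|X|\le w+1$ a component $h_U(X)$ of $U-X$, so that $h_U(X)\subseteq h_U(X')$ whenever $X'\subseteq X$.

Given $X$, do the following independently for each $U$. Pick $t\in h_U(X\cap V(U))$. Choose uniformly a set of arcs of $U$ whose odd-degree vertices are $\{\text{root}\}\triangle\{t\}$. Such sets exist because $U$ is connected. Keep the bits on arcs meeting $X$. Since $t\notin X$, the result is a section over $\Gamma[X]$.

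Its law does not depend on $t$, because two choices of $t$ are joined by a path avoiding $X$, and adding this path changes no kept bit. The same $t$ is valid for every $X'\subseteq X$, so the laws are consistent. Composing gives a local section of $\Gamma'\to H$.

Finally, let $U'\subseteq\Gamma'$ have at most $n+1$ vertices. If $p$ is injective on $U'$, then $U'$ is isomorphic to its image, and every component of the image has a section. Hence $U'$ has treewidth at most $w$. Otherwise the image has at most $n$ vertices, and we compose $p$ with the homomorphism given by induction. ∎

We use two consequences.

First, any homes and walks in $\Gamma$ that use at most $n$ vertices yield a scheme of width at most $w$ with the same loads $A$ and $B$.

Second, take $\mathcal V_k=\pi^{-1}(k)$ and input rates $q_{k_a}$. The local section is then an order-$w$ plan of rate 1, in which each packet crosses one arc. An arc $e$ over stage $s$ has load $\lambda_e=L_sq_s(e)$, and these loads sum to $L_s$ over the copies of $s$.

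**Step 2: a network with prices.** We construct a $\beta$-reversible M/M/1 network with capacities $\mu_e$ and $n_0$ applications. Each has rate 1, task graph $H$, pairwise disjoint allowed sets, and zero workloads. We also construct link prices $p_e\ge0$ and a number $W>0$ with these properties:

- **(P1)** Some order-$w$ plan has $F_e<\mu_e$ on every link.
- **(P2)** Every embedding has price at least $W$, where each stage's walk is charged $L_s$ times the sum of its link prices.
- **(P3)** $\alpha'\sum_ep_e\mu_e<n_0W$.

*The case $\beta=\infty$.* Choose $W\in(\alpha',\alpha)$. There is $\ell\ge0$ with $\ell\cdot L=1$ such that every scheme of width at most $w$ with $B=0$ has $\ell\cdot A\ge W$. This follows from duality in (7) if $\alpha<\infty$, and is vacuous otherwise.

Use the network $\Gamma$ of Lemma 2 with $n=K+K|\mathcal S|$, and one application. Give an arc $e$ over $s$ capacity $\lambda_e+\nu$ and price $\ell_s$. Directed walks in $\Gamma$ have fewer than $K$ arcs, so (P2) follows from Step 1. Property (P1) is immediate, and (P3) holds for small $\nu>0$.

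*The case $\beta<\infty$.* Duality in (7) gives $\ell^\pm\ge0$ with $\ell^+\cdot L=1$ and $\ell^-\cdot L=\beta$, such that $\ell^+\cdot A+\ell^-\cdot B\ge\alpha$ for every scheme of width at most $w$. Multiply by a large constant and round up to positive integers. We obtain integer vectors $\ell^\pm\ge1$ and a number $W$ such that

$$\ell^+\cdot A+\ell^-\cdot B\ge W\ \text{ for all such schemes},\qquad \alpha'\max\{\ell^+\cdot L,\ \ell^-\cdot L/\beta\}<W.\tag{8}$$

Take $\Gamma$ from Lemma 2 with $n\ge K+W/L_{\min}$. Give a step along a copy of $s$ length $\ell_s^+$, and a step against it length $\ell_s^-$. Then any homes and walks in $\Gamma$ satisfy

$$\sum_tL_t\,\mathrm{length}(P_t)\ge W.\tag{9}$$

Otherwise they would use at most $n$ vertices and contradict (8).

*Blocks.* Fix a small $\nu>0$. Replace each arc $e$ of $\Gamma$ over $s$ by a series of $\ell_s^+$ *forward layers* followed by $\ell_s^-$ *backward layers*. A layer consists of parallel three-hop paths between two junctions. A forward layer has $\lfloor\lambda_e/\nu\rfloor+1$ paths, and a backward layer has $\lfloor\lambda_e/(\beta\nu)\rfloor+1$. Every hop has links in both directions.

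The middle hop of a path is a *gate*. One link of each gate is *tolled*: the link along $e$ in a forward layer, and the link against $e$ in a backward layer. Tolled links have capacity $\nu$ and toll 1. All other links have capacity $\beta\nu$ and toll 0. Call this $\beta$-reversible network a *block*.

Split the load $\lambda_e$ evenly in each layer. Every link is then strictly below capacity. A forward gate carries traffic only on its tolled link, and a backward gate only on its untolled link.

Assign height 0 to the vertices of $\Gamma$. In the direction of $e$, let the height rise by $1/\ell_s^+$ across forward gates and fall by $1/\ell_s^-$ across backward gates. Keep it constant across other hops. The tolled links are exactly those that raise the height. Therefore:

$(*)$ Within a block, any walk from the tail of a tolled link to its head pays a toll.

Let $n_f$ and $n_b$ count the forward and backward gates of a block. As $\nu\to0$, we have $\nu n_f\to\ell^+\cdot L$ and $\nu n_b\to\ell^-\cdot L/\beta$. By (8), we can fix $\nu$ and then $\eta>0$ so that

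$$\alpha'\big(\nu\max\{n_f,n_b\}+\eta\mu_0\big)<W,\tag{10}$$

where $\mu_0$ is the total capacity of a block. The price of a link is its toll plus $\eta$.

*Gluing.* Let $m=\min\{n_f,n_b\}$. Pair $m$ forward gates with $m$ backward gates, and write $\bar\gamma$ for the partner of gate $\gamma$. Take a $2m$-regular bipartite graph $\Omega$ of girth greater than $\max\{2,W/(\eta L_{\min})\}$, which exists by [25] and a bipartite double cover. By König's theorem, color its edges properly with the $2m$ paired gates.

Place a block, with its own application, at each of the $n_0$ vertices of $\Omega$. For an edge of color $\gamma$, identify gate $\gamma$ of the left block with gate $\bar\gamma$ of the right block, matching the tolled links. Capacities are unchanged.

The two applications use a shared gate in opposite directions, so (P1) holds. There are $n_0\max\{n_f,n_b\}$ distinct gates, so (10) gives (P3).

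To prove (P2), suppose an embedding of the application of block $b$ has price below $W$. Each of its walks has fewer than $W/(\eta L_{\min})$ links, and its endpoints belong only to $b$. Label each link of such a walk by a block containing it. The labels trace a closed walk in $\Omega$ from $b$ that is shorter than the girth.

Unless this closed walk is trivial, it contains a backtrack $b_1,b_2,b_1$. The portion labeled $b_2$ starts and ends at ends of the gate shared by $b_1$ and $b_2$. Replace that portion by at most one link of the gate, labeled $b_1$. By $(*)$, the toll does not increase. Repeating this moves the whole walk into block $b$.

Within $b$, passing between two vertices of $\Gamma$ through the layers of an arc over $s$ costs a toll of at least $\ell_s^+$ along the arc, and at least $\ell_s^-$ against it. We thus obtain walks in $\Gamma$ that violate (9). This proves (P2).

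**Step 3: making $D^*$ finite.** By (P1) and Lemma 1, the instance has a minimum-cost plan $z$, with finite cost and $G=0$. Now also allow each non-input task of application $a$ to run at the nodes of $\mathcal V_{k_a}$, with workload 1. Set $C_i(G)=\Lambda G$. Running each job entirely at its arrival node shows that $D^*<\infty$.

For large $\Lambda$, the plan $z$ still satisfies item 2 of Lemma 1. Indeed, the linearized cost is nonnegative, so it is minimized at one of the finitely many vertices of the new polyhedron. A vertex with $G=0$ is an old plan, up to circulations on new tags, and so is no better than $z$. Every other vertex is worse than $z$ once $\Lambda$ is large. Hence $z$ satisfies (6).

Let $\sigma$ be a strategy with $D_{\alpha'}(\sigma)<\infty$ and loads $\hat F,\hat G$. Then $\hat F_e<\alpha'\mu_e$ on every link. Jobs using a new placement have total rate at most $\sum_i\hat G_i$, so (P2) gives

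$$\alpha'\sum_ep_e\mu_e\ge\sum_ep_e\hat F_e\ge W\Big(n_0-\sum_i\hat G_i\Big).$$

By (P3), $\sum_i\hat G_i$ is at least a positive constant independent of $\Lambda$. This proves item 1. Since $D(z)$ does not depend on $\Lambda$, increasing $\Lambda$ proves item 2. ∎

### C. Proof of Theorem 4

For the upper bounds we find one admissible pair that works for every application. So assume that $H$ is weakly connected. We use two observations.

*Minimax.* Attach to each scheme of width at most $w$ a vector $E\in\mathbb R_+^{\mathcal S}$ whose entries are nonnegative integer combinations of the packet sizes. Suppose that for every positive length vector $\ell$, some scheme has $\ell\cdot E\le\rho\,\ell\cdot L$. Then some random scheme has $\mathbb E[E]\le\rho L$. This is the minimax theorem, applied to the finitely many minimal vectors $E$.

*Unfolding.* Let $Z$ be a weighted graph whose vertices are labeled by tasks. Suppose each edge is at least as long as the undirected distance in $H$ between its labels. Replace each edge by a fresh copy of a shortest path of $H$, contracting it if the labels coincide. The result is a graph over $H$ with no larger distances and with treewidth at most $\max\{1,\mathrm{tw}(Z)\}$.

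**Part (a).** An application with at most $w$ tasks has the admissible pair $(1,0)$, and the bound increases with $K$. So let $|\mathcal T|=K>w$. Fix positive lengths $\ell$, with shortest-path metric $d$ on $\mathcal T$.

Order the tasks uniformly at random. Let $Q$ be the first $w$ of them, and put $h(v)=d(v,Q)$. Independently, choose $\theta$ uniformly in $[0,1)$ and put $R_j=2^{j+\theta}$. Let $c_j(v)$ be the first task within distance $R_j$ of $v$. For $v\notin Q$, let $J(v)$ be the largest $j$ with $R_j<h(v)$. Fix $j_0$ with $2^{j_0+1}$ at most the smallest positive distance, so that $c_{j_0}(v)=v$.

Build $Z$ from a clique on $Q$ and one vertex for each distinct list

$$(j;c_j(v),\dots,c_{J(v)}(v)),\qquad v\notin Q,\quad j_0\le j\le J(v).$$

Label this vertex $c_j(v)$. Join it to the level-$(j+1)$ list obtained by deleting its first task. If it has only one task, join it instead to a nearest task of $Q$. Each edge has length equal to the distance between its labels. The home of $v\notin Q$ is its level-$j_0$ list, and tasks of $Q$ are their own homes.

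The graph $Z$ is a clique with pendant trees, so its treewidth is at most $w$. The home of $v$ is within $3R_j$ of its level-$j$ list. It is also within $5h(v)$ of a clique vertex that lies within $3h(v)$ of $v$ in $d$.

Fix tasks $u\ne v$, and put $\Delta=d(u,v)$ and $h=\min\{h(u),h(v)\}$. The distance between their homes satisfies

$$d_Z\le8h(u)+8h(v)+\Delta\le16h+9\Delta.$$

Condition on the order. If $h\le\Delta$, then $d_Z\le25\Delta$. If $h>\Delta$, then $d_Z\le25h$, and $J(u)\ne J(v)$ requires some $R_j\in[h,h+\Delta)$. This has probability at most $\Delta/(h\ln2)$. These cases contribute at most $37\Delta$ to $\mathbb Ed_Z$.

It remains to treat $h>\Delta$ and $J(u)=J(v)=J$. Let $j\le J$ be largest with $c_j(u)\ne c_j(v)$. If $j<J$, then $d_Z\le6R_{j+1}$. If $j=J$, then $d_Z\le25h\le50R_j$. In either case $d_Z\le50R_j$.

List the tasks as $v_1,v_2,\dots$ in nondecreasing order of $m_i=d(v_i,\{u,v\})$. Let $v_i$ be whichever of $c_j(u),c_j(v)$ comes first in the random order. It is within $R_j$ of exactly one of $u,v$, so $R_j\in[m_i,m_i+\Delta)$. Moreover, $v_i$ comes first among $v_1,\dots,v_i$, and none of these is in $Q$ because $R_j<h$.

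The last event depends only on the order and has probability at most $(1-w/K)^i/i$. Also,

$$\mathbb E_\theta\sum_jR_j\mathbf 1\{m_i\le R_j<m_i+\Delta\}=\Delta/\ln2.$$

The remaining contribution is therefore at most

$$\frac{50\Delta}{\ln2}\sum_{i\ge1}\frac{(1-w/K)^i}{i}\le73\Delta\ln(K/w).$$

Unfold $Z$ and take shortest walks between homes. Then $\mathbb E[\ell\cdot(A+B)]\le\rho\,\ell\cdot L$ for $\rho=37+73\ln(K/w)$. By minimax, $(\rho,\rho)$ is admissible.

**Part (b).** Take a cubic bipartite graph on $K$ vertices in which every set $U$ with $|U|\le K/2$ has at least $h_0|U|$ boundary edges. Such graphs exist for infinitely many $K$, with an absolute constant $h_0>0$ [26]. Orient all edges from left to right.

Consider a scheme of width at most $w$. By the separator property of treewidth, $Y$ has a set $X$ of at most $w+1$ vertices such that each component of $Y-X$ contains at most $K/2$ homes. Partition the tasks by these components, making each task whose home is in $X$ a singleton. At least $h_0K/2$ stages join different classes, and their walks all meet $X$.

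Put $R=\lfloor\log_2(h_0K/(36(w+1)))\rfloor$. At most $9(w+1)2^R\le h_0K/4$ stages have their tail within $R$ hops of $\pi(X)$. Hence at least $h_0K/4$ walks have more than $R$ steps.

Steps alternate between forward and backward, so $\sum_sA_s$ and $\sum_sB_s$ are both at least $h_0KR/8$. There are $3K/2$ stages, and thus $\rho^+,\rho^-\ge h_0R/12$. For $w\le cK$ with $c$ small, $R\ge\frac12\log_2(K/w)$, which proves the claim.

**Part (c).** We use the following result [19, Theorem 1.2 and Section 4]. Given $0<\gamma<1$ and an $n$-vertex weighted planar graph of aspect ratio $\Delta$, there is a random weighted graph on the same vertices of treewidth $O(\gamma^{-1}\log^2\Delta\log(n\Delta))$. Its distances are never smaller than the original ones, and are at most $1+\gamma$ times them in expectation.

We must also control the direction in which stages are used. Define the *extra load*

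$$E_s=A_s+B_s-L_s\mathbf 1\{P_s\text{ steps along a copy of }s\}\ge0.$$

Then $A_s\le L_s+E_s$ and $B_s\le E_s$.

Given positive $\ell$ with $\ell\cdot L=1$, put $\ell'_s=\ell_s+1/\sum_tL_t$. Then $\ell'\cdot L=2$ and $\max\ell'/\min\ell'\le\Psi$. Subdivide each stage $s$ into three pieces of length $\ell'_s/3$, oriented like $s$. The resulting planar graph $H'$ has $O(\Psi)$ vertices and aspect ratio $O(\Psi^2)$.

Embed $H'$ and unfold. This gives a random graph over $H'$ of treewidth $O(\gamma^{-1}\log^3\Psi)$. For each piece $e$, it contains a walk $W_e$ between the homes of the ends of $e$, of expected length at most $(1+\gamma)\ell'(e)$.

If $W_e$ never steps along a copy of $e$, its projection must traverse both other pieces of the same stage. Its length is then at least $2\ell'(e)$. So in all cases

$$\mathrm{length}(W_e)-\ell'(e)\mathbf 1\{W_e\text{ steps along a copy of }e\}\le2\big(\mathrm{length}(W_e)-\ell'(e)\big),$$

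and the left side has expectation at most $2\gamma\ell'(e)$.

For each stage, keep one uniformly random piece and contract all copies of the other two. This gives a graph over $H$ of no larger treewidth. Let $P_s$ be the image of the concatenation of the three walks $W_e$ of $s$.

Each step survives with probability $1/3$ and then has three times its former length, so expected lengths are preserved. Also, $P_s$ steps along a copy of $s$ whenever the kept piece $e$ of $s$ has $W_e$ stepping along a copy of $e$. Summing over pieces, and over stages with weights $L_s$, gives

$$\mathbb E[\ell\cdot E]\le\mathbb E[\ell'\cdot E]\le2\gamma\,\ell'\cdot L=4\gamma.$$

By minimax, $(1+4\gamma,4\gamma)$ is admissible. Taking $\gamma=\varepsilon/(4(1+\beta))$ completes the proof. ∎
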